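# Kernels Are Necessary: The Semi-Separable Rank of Convex Lyapunov Functions for 1-D Parabolic PDEs with Point Actuation or Point Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the kernel rank that a Lyapunov function needs in order to certify boundary control or boundary estimation of a scalar one-dimensional parabolic PDE with a large reaction coefficient $\lambda$. The least semi-separable rank of a bounded, coercive quadratic Lyapunov function grows like $\sqrt\lambda$. The lower bound holds for every controller and every linear boundary observer, with no restriction on the factors of the kernel or on the condition number. It extends to time-invariant non-quadratic functions having a bounded, nondegenerate, approximately convex sublevel set (approximately symmetric as well, for observers). We also construct exponentially stable systems of two uncontrolled heat equations which obey the same lower bound. For this class of Lyapunov functions, these results prove the conjecture of Gahlawat and Peet that kernels are necessary for both analysis and control.

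## I. INTRODUCTION

A reaction-diffusion equation is local in space, but the Lyapunov functions used to control it usually are not. The Sum-of-Squares (SOS) method of Gahlawat and Peet [1], [2], and the Partial Integral Equation framework which followed it [3], [4], search over functions

$$V(w)=\int_0^1M(x)w(x)^2dx+\int_0^1\!\!\int_0^1 w(x)K(x,\xi)w(\xi)\,d\xi\,dx \tag{1}$$

whose symmetric kernel is *semi-separable* of some rank $r$:

$$K(x,\xi)=\sum_{i=1}^rF_i(x)G_i(\xi),\qquad \xi\le x. \tag{2}$$

The rank is the number of running integrals needed to evaluate $V$. It also sets the size of the differential equation used to invert the associated operator [5].

Numerical experiments in [1] showed that synthesis with $K=0$ fails beyond a modest level of instability. Its authors conjectured that no Lyapunov-based method for analysis and control of PDEs can do without kernels. Further numerical evidence appears in [2]. Excluding $K=0$ in (1) does not settle the conjecture. One could still try non-quadratic densities, spatial derivatives as in [6], a nonlinear controller, or a kernel of rank one with well-chosen factors.

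This paper treats these possibilities together. We define the rank of an arbitrary function $V$ at a point $s$ by counting the real numbers which it must pass across $s$. For a reaction coefficient $\lambda$, we prove the following.

a) Let $V$ be a time-invariant control Lyapunov function with a bounded, nondegenerate sublevel set which is convex up to a factor $\kappa$. Then the points at which its rank is at most $r$ have measure at most $C(r+1+\log\kappa)/\sqrt\lambda$. Under a symmetry assumption, the same holds for linear observers on $L_2$ (Theorem 2).

b) Quadratic functions of rank $O(\sqrt\lambda)$ suffice for state feedback and for observers, so the growth rate is sharp (Theorem 3).

c) The lower bound also holds for certain stable, uncontrolled systems of two heat equations with polynomial coefficients and local boundary conditions (Theorem 4).

The number of unstable modes is also of order $\sqrt\lambda$, but a) does not follow from counting them. Every controllable three-point finite-difference model of the PDE has a control Lyapunov function of rank one, however unstable it is (Section VII). Our proof uses all frequency scales of the PDE, from infinity down to $\lambda$.

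The closest earlier obstruction that we know is due to Bastin and Coron [7], who characterize the $2\times2$ hyperbolic systems admitting a control Lyapunov function defined by a diagonal multiplier. In our terms, that result concerns rank zero. In the opposite direction, Massei and Saluzzi [8] give upper bounds on the numerical off-diagonal rank of Riccati solutions for dissipative plants. Modal design [9] and backstepping [10] construct kernels, but do not show that simpler ones fail. We know of no earlier unbounded lower bound on the semi-separable rank of all Lyapunov functions for these PDEs.

Several ingredients are borrowed. Counting real-valued messages goes back to Abelson [11]. Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [12]. Dividing out a zero of a transform is a standard device in the spaces of de Branges [13]. The construction in b) is the classical modal one [9].

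Section III states the problem, and Section IV converts a Lyapunov function into a norm. Section V gives the analytic inequalities used for the lower bound, which is proved in Section VI. Section VII treats sharpness and examples.

## II. NOTATION

We write $\|\cdot\|$ for the $L_2$ norm and $\langle z,w\rangle=\int zw$, without conjugation. The operator $\Pi_s$ is multiplication by the indicator of $[0,s]$, and we call $s$ a *cut*. The outer Lebesgue measure of a set $Z$ is $|Z|$. Discs are closed, and $\theta D$ is the disc concentric with $D$ whose radius is $\theta$ times as large. Square roots have nonnegative real part.

The letter $C$ denotes a positive constant which may change from line to line. Unless stated otherwise, it depends only on the coefficients $a,b,c$ below. Numbered constants keep their values.

## III. PROBLEM STATEMENT

We study the class of systems in [1], with a parameter $\lambda>0$:

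$$w_t=\mathcal Aw+\lambda w,\qquad w_x(0,t)=0,\quad w(1,t)=u(t). \tag{3}$$

Here $\mathcal A=a(x)\partial_x^2+b(x)\partial_x+c(x)$, the coefficients are polynomials, and $a>0$ on $[0,1]$.

The Liouville transformation replaces $x$ by $\int_0^xa^{-1/2}$ and multiplies $w$ by a smooth positive function. It is independent of $\lambda$, maps cuts to cuts, and changes their measure by a bounded factor. We therefore work in the normal form

$$\mathcal A=\partial_x^2+U(x)\ \text{ on }[0,\ell],\qquad w_x(0)=hw(0),$$

where $\ell=\int_0^1a^{-1/2}$, $U$ is smooth and real, and $h\in\mathbb R$. Define

$$\mathcal D=\{y\in H^2(0,\ell):\ y'(0)=hy(0),\ y(\ell)=y'(\ell)=0\}.$$

A *state* is a pair $\mathbf w=(w,v)$, where $w\in L_2$ is real and $v$ lies in an arbitrary real vector space. The component $v$ may be absent, or may describe a controller, an observer or another PDE. We extend $\Pi_s$ to act on $v$ by any fixed linear map, for example by truncation if $v$ is a function of $x$ and by zero if $v$ is an ODE state.

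Let $X$ be a linear space of states. A *trajectory* is a map $\mathbf w:[0,\infty)\to X$ for which $w$ is continuous in $L_2$ and

$$\frac{d}{dt}\langle y,w\rangle=\langle(\mathcal A+\lambda)y,w\rangle\qquad\text{for all }y\in\mathcal D. \tag{4}$$

Nothing is required of $v$ or of the boundary values at $\ell$. Thus nonlinear, dynamic and open-loop controls are all allowed.

### A. The Rank of a Lyapunov Function

**Definition 1.** A function $V:X\to\mathbb R$ has $\operatorname{rank}_sV\le r$ if there is a map $\alpha:\Pi_sX\to\mathbb R^{r+1}$, continuous on finite-dimensional subspaces, with the following property. Whenever $\mathbf w,\mathbf w'\in X$ and $\alpha(\Pi_s\mathbf w)=\alpha(\Pi_s\mathbf w')$, the state $\Pi_s\mathbf w'+(I-\Pi_s)\mathbf w$ lies in $X$ and has the same value of $V$ as $\mathbf w$.

In words, $V$ depends on the left part of the state only through $r+1$ numbers.

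Suppose $V=\langle w,\mathcal Pw\rangle$ with $\mathcal P$ bounded and self-adjoint. We may take $\alpha$ to consist of $\langle\Pi_sw,\mathcal P\Pi_sw\rangle$ and the coordinates of $(I-\Pi_s)\mathcal P\Pi_sw$. Hence

$$\operatorname{rank}_sV\le\operatorname{rank}\,(I-\Pi_s)\mathcal P\Pi_s .$$

For (1)–(2), this is at most $r$ at every cut. If $\mathcal P$ is coercive, block inversion gives the same bound for $\langle w,\mathcal P^{-1}w\rangle$, which is the function used for controller synthesis in [1].

As a non-quadratic example, let $F$ be continuous and $G\in L_2(0,\ell;\mathbb R^r)$. If the function

$$V(w)=\int_0^\ell F\Big(x,w,\dots,\partial_x^mw,\int_0^xGw\Big)dx$$

and its partial integrals are continuous on $H^m$, then its rank is at most $m+r$.

### B. Certificates

**Definition 2.** Let $\kappa\ge1$. A function $V:X\to\mathbb R$ is a *$\kappa$-certificate for control* if there are a level $\vartheta$ and a convex set $S$, with $0\in S\subset\{V\le\vartheta\}$, such that:

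1. Every state in $\{V\le\vartheta\}$ starts a trajectory which lies in $\kappa S$ for all $t\ge0$.
2. The $w$-components of $S$ are bounded in $L_2$.
3. (Nondegeneracy.) There is $m\ge0$ with the following property. For each $s<\ell$, the restrictions of these components to $[0,s]$ include every smooth real $f$ of sufficiently small $H^m(0,s)$ norm for which all $\mathcal A^jf$, $j\ge0$, satisfy the boundary condition at $0$.

Condition 3 holds if $S$ contains an $L_2$ ball, and is phrased to admit Sobolev balls also.

A Lyapunov function with a bounded convex sublevel set containing a neighborhood of the origin is a $1$-certificate. For a non-convex example, suppose a Lyapunov function satisfies $V(w)=\langle w,\mathcal Pw\rangle+o(\|w\|^2)$ with $\mathcal P$ bounded and coercive, and has a positive lower bound outside each neighborhood of the origin. Taking $\vartheta$ small shows that it is a $2$-certificate. The factor $\kappa$ also allows $V$ to increase temporarily along trajectories.

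The observers in [1] have error dynamics

$$e_t=(\mathcal A+\lambda)e+O_1(x)e_x(1,t),\qquad e_x(0,t)=0,\quad e(1,t)=O_2e_x(1,t).$$

In normal form, the injection terms vanish on $\mathcal D$. This is the only feature of the observer which we use.

**Definition 3.** Let $T(t)$ be a $C_0$-semigroup on real $L_2$ whose generator extends $(\mathcal A+\lambda)|_{\mathcal D}$. A function $V:L_2\to\mathbb R$ is a *$\kappa$-certificate for this observer* if there are a level $\vartheta$ and a bounded, symmetric, convex neighborhood $S$ of $0$ such that

$$S\subset\{V\le\vartheta\},\qquad T(t)\{V\le\vartheta\}\subset\kappa S\quad(t\ge0).$$

Our goal is to bound the rank of every certificate from below.

## IV. DISSIPATIVE NORMS ON $L_2(0,\ell)$

For $\mu\in\mathbb C$, let $\varphi_\mu$ solve $\mathcal A\varphi=\mu\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=h$. With $k=\sqrt\mu$ and $|k|\ge1$, the standard estimates [14, Ch. 1] give, uniformly in $x$,

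$$\varphi_\mu(x)=\cosh kx+O\big(e^{x\operatorname{Re}k}/|k|\big),\qquad \varphi_\mu'(x)=k\sinh kx+O\big(e^{x\operatorname{Re}k}\big). \tag{5}$$

For $z\in L_2$, the transform $\hat z(\mu)=\langle z,\varphi_\mu\rangle$ is entire.

Suppose $\hat z(\nu)=0$, and solve $(\mathcal A-\nu)y=z$ with $y(\ell)=y'(\ell)=0$. Green's formula gives

$$y\in\mathcal D,\qquad (\mu-\nu)\hat y(\mu)=\hat z(\mu). \tag{6}$$

If $z$ is supported in $[0,s]$, so is $y$.

Given a norm $\|\cdot\|_*$ on complex $L_2$, define

$$\begin{aligned}\Phi_s^-(\mu)&=\sup\{|\hat z(\mu)|:\ \|z\|_*\le1,\ \operatorname{supp}z\subset[0,s]\},\\ \Phi_s^+(\mu)&=\sup\{|\hat z(\mu)|:\ \|z\|_*\le1,\ \operatorname{supp}z\subset[s,\ell]\}.\end{aligned}$$

These measure $\varphi_\mu$ on the two sides of a cut. For $0<s<\ell$, both are positive and lower semicontinuous in $\mu$. The first is nondecreasing in $s$, and the second is nonincreasing. We allow $\Phi_s^+=\infty$.

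**Definition 4.** A norm which is invariant under complex conjugation is *dissipative* if:

- **(N1)** $\|z\|_*\le C_0\|z\|$ for some $C_0$. For each $s<\ell$, the function $\Phi_s^-$ is finite, and $\Phi_s^-(\mu)\le e^{(s+o(1))\sqrt\mu}$ as $\mu\to+\infty$.
- **(N2)** $(\operatorname{Re}\mu+\lambda)\|y\|_*\le\|(\mathcal A-\mu)y\|_*$ for all $y\in\mathcal D$ and $\operatorname{Re}\mu>-\lambda$.

For an integer $n\ge1$, let $Z_n$ be the set of cuts $s\in(0,\ell)$ such that every $(n+1)$-dimensional space of real functions in $L_2$ contains some $y\ne0$ with $\|\Pi_sy\|_*\le e^n\|y\|_*$.

None of our constants $C$ will depend on $C_0$ or on the $o(1)$ term.

**Lemma 1.** For every $\kappa$-certificate $V$, of either kind, there is a dissipative norm with the following property. If $\operatorname{rank}_sV\le r$, $n\ge r+1$ and $e^n\ge4\kappa(r+3)$, then $s\in Z_n$.

*Proof.* Consider first a certificate for control. Let $\Sigma$ be the set of all states on the trajectories in Condition 1. Then $S\subset\{V\le\vartheta\}\subset\Sigma\subset\kappa S$. Put

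$$\|z\|_*=\sup_{\mathbf w\in\Sigma}|\langle z,w\rangle|.$$

Conditions 2 and 3 make this a norm dominated by a multiple of $\|z\|$. Applying Condition 3 to the real and imaginary parts of $\varphi_\mu$ bounds $\Phi_s^-(\mu)$ by a fixed multiple of $\|\varphi_\mu\|_{H^m(0,s)}$. By (5) and the differential equation, (N1) follows.

Each $\mathbf w_0\in\Sigma$ starts a trajectory in $\Sigma$. By (4),

$$\langle y,w_0\rangle=-\int_0^\infty e^{-(\mu+\lambda)t}\langle(\mathcal A-\mu)y,w(t)\rangle\,dt,$$

which gives (N2).

Now let $Y$ be a real subspace of dimension $d=r+2$. Send each $\mathbf w\in S$ to the functional $y\mapsto\langle\Pi_sy,w\rangle$ on $Y$. The image $\Gamma\subset Y^*$ is bounded and convex, and contains $0$. If $\Gamma$ does not span $Y^*$, some nonzero $y\in Y$ has $\|\Pi_sy\|_*=0$, and we are done.

Otherwise, choose $\mathbf w_0,\dots,\mathbf w_d\in S$ whose images form a simplex with at least half the supremal volume. By comparison of volumes, the barycentric coordinates of every point of $\Gamma$ have modulus at most $2$.

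Let $\mathbf m$ be the mean of the $\mathbf w_i$, and let $\mathbf u(\theta)=\sum_i\theta_i\mathbf w_i$, where

$$\sum_i\theta_i=0,\qquad\max_i|\theta_i|=\frac1{d+1}.$$

These $\theta$ form a symmetric sphere of dimension $r+1$, and $\mathbf m\pm\mathbf u(\theta)\in S$. The Borsuk–Ulam theorem gives a $\theta$ for which

$$\alpha(\Pi_s(\mathbf m+\mathbf u))=\alpha(\Pi_s(\mathbf m-\mathbf u)).$$

By Definition 1, both $\mathbf m+\mathbf u$ and $\mathbf m+\mathbf u-2\Pi_s\mathbf u$ lie in $\{V\le\vartheta\}$. Writing $w_\theta$ for the $w$-component of $\mathbf u$, we obtain

$$|\langle\Pi_sy,w_\theta\rangle|\le\|y\|_*\qquad\text{for all }y.$$

Choose $i$ with $|\theta_i|=1/(d+1)$, and let $y\in Y$ be the linear part of the $i$-th barycentric coordinate. Then $\langle\Pi_sy,w_\theta\rangle=\theta_i$, so $\|y\|_*\ge1/(r+3)$. Since $0\in\Gamma$, we also have $|\langle\Pi_sy,w\rangle|\le4$ on $S$. Hence

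$$\|\Pi_sy\|_*\le4\kappa\le4\kappa(r+3)\|y\|_*.$$

For an observer, let $\|\cdot\|_S$ be the gauge of $S$, and put

$$\|y\|_*=\sup_{t\ge0,\ \theta\in\mathbb R}\|T(t)\operatorname{Re}(e^{i\theta}y)\|_S.$$

This norm is equivalent to the $L_2$ norm and makes $T$ contractive, so (N1) and (N2) hold. Apply the Borsuk–Ulam theorem on $\{y\in Y:\|y\|_S=1/2\}$. It gives a $y$ for which both $y$ and $y-2\Pi_sy$ lie in $\{V\le\vartheta\}$. Thus $\|\Pi_sy\|_*\le\kappa\le2\kappa\|y\|_*$. ∎

## V. PRELIMINARY INEQUALITIES

For $\tau>0$, define

$$I_\tau=[0.95\tau,1.05\tau],\qquad D_\tau=\{|\mu-\tau|\le\tau/5\},\qquad D_\tau^+=\{|\mu-\tau|\le(\tau+\lambda)/5\}.$$

The three lemmas of this section are proved in the appendix. The first is a form of Jensen's inequality.

**Lemma 2.** Let $g$ be holomorphic near a disc $D$ with real center. Suppose $|g|\le1$ on $D$ and $|g(\nu)|\ge e^{-B}$ for some $\nu\in\frac12D$. Then each of the following is at most $CB$:

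- the number of zeros of $g$ in $\frac12D$;
- the mean of $-\log|g|$ on the boundary of $\frac34D$;
- the mean of $-\log|g|$ on $\frac12D\cap\mathbb R$.

The second concerns functions formed from the Cauchy data of $\varphi_\mu$ at a single point.

**Definition 5.** A function is *local of degree $n$ at $s$* if it has the form

$$L(\mu)=p(\mu)\varphi_\mu(s)+q(\mu)\varphi_\mu'(s),$$

where $p,q$ are real polynomials of degree at most $n$.

**Lemma 3.** There is a constant $C_1$ with the following property. Suppose $n\ge1$, $s\sqrt\tau\ge C_1n$, and $L$ is local of degree $n$ at $s$. Then:

(a) $L$ has at least $s\sqrt\tau/\pi-2n-3$ zeros in $[-4\tau,-\tau]$.

(b) On $D_\tau$ we have $C^{-1}\le|\varphi_\mu(s)|e^{-s\operatorname{Re}\sqrt\mu}\le C$, and $f=L/\varphi_\mu(s)$ satisfies

$$\max_{D_\tau}|f|\le e^{Cn}\max_{\frac12D_\tau}|f|.$$

The third says that dissipativity keeps $\log\Phi_s^-$ within a bounded distance of a harmonic function.

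**Lemma 4.** For a dissipative norm, $0<s<\ell$ and $\tau>0$, there is an entire function $E_{s,\tau}$ such that

$$\tfrac25\Phi_s^-\le|E_{s,\tau}|\le\Phi_s^-\qquad\text{on }D_\tau^+.$$

## VI. NECESSITY OF KERNELS

Fix a dissipative norm and an integer $n\ge1$. Call $(s,\tau)$ *right-dominant* if $\Phi_s^+\ge\Phi_s^-$ on at least half of $I_\tau$, in measure.

The argument has three parts. First, at a right-dominant cut in $Z_n$, we approximate $\Phi_s^-$ by a local function. Second, we show that dominance passes to a lower value of $\tau$ if the cut is moved left by $Cn/\sqrt\tau$. Finally, we descend from very large $\tau$, where dominance is automatic, to $\tau=\lambda/100$. There the local function has more zeros than Lemma 2 permits.

### A. A Single Cut

**Lemma 5.** Suppose $s\in Z_n$, $\tau\ge\lambda/100$, and $(s,\tau)$ is right-dominant. Then there are a function $L$, local of degree $n$ at $s$, and a point $\nu\in I_\tau$ such that

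$$|L|\le\min(\Phi_s^-,\Phi_s^+)\ \text{ on }D_\tau^+,\qquad |L(\nu)|\ge e^{-Cn}\Phi_s^-(\nu).$$

*Proof.* A set of measure $\tau/20$ cannot be covered by $n$ intervals of radius $\tau/(50n)$. Hence there are points $\nu_0<\dots<\nu_n$ in $I_\tau$, at least $\tau/(50n)$ apart, at which $\Phi_s^+\ge\Phi_s^-$.

Choose $z_j^-$ supported in $[0,s]$ and $z_j^+$ supported in $[s,\ell]$ with

$$\|z_j^\pm\|_*\le2,\qquad\hat z_j^\pm(\nu_j)=\Phi_s^-(\nu_j).$$

Taking real parts, we may assume that they are real. By (6) and (N2), there are real $y_j\in\mathcal D$ with

$$(\mathcal A-\nu_j)y_j=z_j^--z_j^+,\qquad\|y_j\|_*\le5/\tau.$$

Since $s\in Z_n$, there are real $\gamma_j$, with $\max_j|\gamma_j|=1$, for which $y=\sum_j\gamma_jy_j$ satisfies $\|\Pi_sy\|_*\le e^n\|y\|_*$. If the $y_j$ are dependent, we choose the $\gamma_j$ so that $y=0$. In either case,

$$\|\Pi_sy\|_*+\|(I-\Pi_s)y\|_*\le e^{Cn}/\tau. \tag{7}$$

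Let $B_j(\mu)=y_j'(s)\varphi_\mu(s)-y_j(s)\varphi_\mu'(s)$. Green's formula on each side of the cut gives

$$B_j=\hat z_j^--(\mu-\nu_j)\widehat{\Pi_sy_j}=\hat z_j^++(\mu-\nu_j)\widehat{(I-\Pi_s)y_j}.$$

Define

$$\omega(\mu)=\prod_{i=0}^n\frac{\mu-\nu_i}{\tau},\qquad\omega_j(\mu)=\prod_{i\ne j}\frac{\mu-\nu_i}{\tau},\qquad L_0=\sum_j\gamma_j\omega_jB_j.$$

Then $L_0$ is local of degree $n$ at $s$, and it has the two representations

$$L_0=\sum_j\gamma_j\omega_j\hat z_j^--\tau\omega\,\widehat{\Pi_sy}=\sum_j\gamma_j\omega_j\hat z_j^++\tau\omega\,\widehat{(I-\Pi_s)y}.$$

On $D_\tau^+$ we have $|\mu-\nu_i|\le21\tau$. By (7), the two representations therefore give $|L_0|\le e^{Cn}\min(\Phi_s^-,\Phi_s^+)$ there.

For an index with $|\gamma_j|=1$,

$$\frac{|L_0(\nu_j)|}{\Phi_s^-(\nu_j)}=|\omega_j(\nu_j)|\ge\frac{j!\,(n-j)!}{(50n)^n}\ge(100e)^{-n}.$$

Taking $L=e^{-Cn}L_0$ and $\nu=\nu_j$ completes the proof. ∎

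**Lemma 6.** In addition to the hypotheses of Lemma 5, suppose $s\sqrt\tau\ge C_1n$. Then:

(a) The oscillation of $\log\Phi_s^-(\mu)-s\operatorname{Re}\sqrt\mu$ on $\frac12D_\tau$ is at most $Cn$.

(b) The mean of $\log^+(\Phi_s^-/\Phi_s^+)$ on $[0.9\tau,1.1\tau]$ is at most $Cn$.

(c) If $\tau=\lambda/100$, then $s\sqrt\tau\le C_2n$, for a constant $C_2$.

*Proof.* Take $L$ from Lemma 5 and $E=E_{s,\tau}$ from Lemma 4. The function $g=2L/(5E)$ is holomorphic near $D_\tau^+$. On that disc,

$$|g|\le1,\qquad\Phi_s^+\ge|g|\,\Phi_s^-,\qquad|g(\nu)|\ge e^{-Cn}.$$

Lemma 2, applied on $D_\tau$, gives (b).

If $\tau=\lambda/100$, then $\frac12D_\tau^+$ contains $[-4\tau,-\tau]$. Lemma 2, applied on $D_\tau^+$, shows that $L$ has at most $Cn$ zeros there. Comparison with Lemma 3(a) gives (c).

For (a), let $f=L/\varphi_\mu(s)$ and $F=\max_{D_\tau}|f|$. The function

$$H=\log\left|\frac{5E}{2\varphi_\mu(s)}\right|=\log|f|-\log|g|$$

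is harmonic on $D_\tau$. The Poisson formula on $\frac34D_\tau$ and Lemma 2 give $H\le\log F+Cn$ on $\frac23D_\tau$. By Lemma 3(b) and $|g|\le1$, some point of $\frac12D_\tau$ has $H\ge\log F-Cn$.

Harnack's inequality, applied to the nonnegative function $\log F+Cn-H$ on $\frac23D_\tau$, now bounds the oscillation of $H$ on $\frac12D_\tau$ by $Cn$. By Lemmas 3(b) and 4, $H$ differs from $\log\Phi_s^--s\operatorname{Re}\sqrt\mu$ by at most $C$. ∎

### B. Descent in Frequency

**Lemma 7.** There is a constant $C_3$ with the following property. Suppose $s'<s$ belong to $Z_n$, and

$$\tau\ge\lambda/100,\qquad s'\sqrt\tau\ge C_1n,\qquad(s-s')\sqrt\tau\ge C_3n.$$

If $(s,\tau)$ is right-dominant, so is $(s',0.95\tau)$.

*Proof.* By monotonicity, $(s',\tau)$ is also right-dominant, so Lemma 6 applies at both cuts. In this proof, $C$ is independent of $C_3$.

By Lemma 4 and $\Phi_s^-\ge\Phi_{s'}^-$, the function

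$$H=1+\log|E_{s,\tau}|-\log|E_{s',\tau}|$$

is positive and harmonic on $D_\tau$. It differs from $\log(\Phi_s^-/\Phi_{s'}^-)$ by at most $2$. Lemma 6(a) gives

$$H(1.1\tau)\ge H(\tau)+(\sqrt{1.1}-1)(s-s')\sqrt\tau-Cn\ge(C_3/25-C)n.$$

By Harnack's inequality, $H\ge H(1.1\tau)/9$ on $\frac12D_\tau$. Therefore

$$\log(\Phi_s^-/\Phi_{s'}^-)\ge(C_3/225-C)n\qquad\text{on }[0.9\tau,1.1\tau].$$

By Lemma 6(b) and Markov's inequality, $\Phi_s^+\ge e^{-Cn}\Phi_s^-$ on this interval outside a set of measure at most $0.04\tau$. If $C_3$ is large enough, then outside that set

$$\Phi_{s'}^+\ge\Phi_s^+\ge e^{-Cn}\Phi_s^-\ge\Phi_{s'}^-.$$

The interval $I_{0.95\tau}$ lies in $[0.9\tau,1.1\tau]$ and has length $0.095\tau$. The exceptional set covers less than half of it. ∎

### C. The Lower Bound

**Theorem 1.** For every $\lambda>0$, every dissipative norm and every integer $n\ge1$,

$$|Z_n|\le Cn/\sqrt\lambda.$$

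*Proof.* Fix $C_4>\max(C_1,C_2,C_3)$. For $j\ge0$, put

$$\tau_j=(0.95)^{-j}\lambda/100,\qquad d_j=C_4n/\sqrt{\tau_j}.$$

Then $\sum_jd_j\le Cn/\sqrt\lambda$. It suffices to show that $Z'=Z_n\cap(0,\ell')$ satisfies $|Z'|\le2\sum_jd_j$ for every $\ell'<\ell$. Suppose that it does not.

Set $s_{-1}=0$. Having chosen $s_{j-1}$, choose $s_j$ in $Z'\cap[s_{j-1}+d_j,\ell')$ within $d_j$ of the infimum of that set. Each step gives $|Z'\cap(s_{j-1},s_j]|\le2d_j$. Since $|Z'|>2\sum_jd_j$, the set from which we choose is never empty.

By (N1) and (5), as $\mu\to+\infty$,

$$\Phi_{\ell'}^-(\mu)\le e^{(\ell'+o(1))\sqrt\mu},\qquad\Phi_{\ell'}^+(\mu)\ge C_0^{-1}\|\varphi_\mu\|_{L_2(\ell',\ell)}=e^{(\ell+o(1))\sqrt\mu}.$$

Since $s_j<\ell'$, the pair $(s_j,\tau_j)$ is right-dominant for all large $j$. Repeated use of Lemma 7 shows that $(s_0,\tau_0)$ is right-dominant. Lemma 6(c) then gives $s_0\sqrt{\tau_0}\le C_2n$, which contradicts $s_0\ge d_0$. ∎

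The condition number of the norm affects only the index at which the descent starts. It disappears from the result because the distances $d_j$ are summable.

**Theorem 2.** There is a constant $C$, depending only on $a,b,c$, with the following property. Let $\lambda>0$, and let $V$ be a $\kappa$-certificate for control of (3) or for an observer. Then, for every integer $r\ge0$,

$$\big|\{s\in(0,1):\operatorname{rank}_sV\le r\}\big|\le\frac{C(r+1+\log\kappa)}{\sqrt\lambda}. \tag{8}$$

In particular, let $\mathcal P$ be a bounded coercive operator defined by (1)–(2), with arbitrary $M\in L_\infty$ and $F_i,G_i\in L_2$. If $\langle w,\mathcal Pw\rangle$ or $\langle w,\mathcal P^{-1}w\rangle$ is a Lyapunov function on $L_2$ for some controller, or for an observer as in Definition 3, then

$$r\ge\sqrt\lambda/C-1.$$

*Proof.* The least integer $n$ allowed by Lemma 1 is at most $C(r+1+\log\kappa)$. Theorem 1 gives (8) after we undo the Liouville transformation. In the quadratic case, $\kappa=1$ and the set in (8) is all of $(0,1)$. ∎

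The bound survives exponentially large perturbations. If $\mathcal P$ defines a coercive quadratic Lyapunov function and $\kappa^{-1}\mathcal P\le\tilde{\mathcal P}\le\kappa\mathcal P$, then $\tilde{\mathcal P}$ defines a $\kappa$-certificate. Its semi-separable rank is therefore at least $\sqrt\lambda/(2C)-1$, even when $\kappa=e^{\sqrt\lambda/(2C)}$.

Decay rates are also covered. If a quadratic $V$ satisfies $\dot V\le-2\delta V$, multiplying trajectories by $e^{\delta t}$ gives the same bounds with $\lambda+\delta$ in place of $\lambda$.

## VII. SHARPNESS AND EXAMPLES

### A. A Matching Upper Bound

Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $\mathcal A$ with the boundary conditions in (3) and $u=0$. Let $N$ be the number of indices with $\mu_j+\lambda\ge0$. The Sturm–Liouville asymptotics give $N=\ell\sqrt\lambda/\pi+O(1)$.

**Theorem 3.** System (3) has an exponentially stabilizing state feedback and an exponentially convergent observer, each with a coercive Lyapunov function (1)–(2) of rank at most $N+1$. Consequently, in both problems the least possible rank lies between $N/C$ and $N+1$ for all large $\lambda$.

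*Proof.* Work in normal form, with orthonormal eigenfunctions $e_j$. The vector $\zeta=(\langle w,e_j\rangle)_{j\le N}$ satisfies

$$\dot\zeta_j=(\mu_j+\lambda)\zeta_j-e_j'(\ell)u.$$

The eigenvalues are distinct and $e_j'(\ell)\ne0$, so this system is controllable. Choose a stabilizing feedback $u=\langle F,w\rangle$ with $F\in\operatorname{span}(e_1,\dots,e_N)$. Choose $P>0$ with $\frac{d}{dt}\zeta^TP\zeta=-|\zeta|^2$.

Let $\psi$ be smooth, vanish near $0$, be orthogonal to $e_1,\dots,e_N$, and satisfy $\psi(\ell)=1$. The remainder

$$z=w-\sum_{j\le N}\zeta_je_j-u\psi$$

is orthogonal to these modes and satisfies homogeneous boundary conditions. It obeys $z_t=(\mathcal A+\lambda)z+\mathcal G\zeta$ for a linear map $\mathcal G:\mathbb R^N\to L_2$. This cascade generates a $C_0$-semigroup.

Since $\mu_{N+1}+\lambda<0$, the coercive function $V=\|z\|^2+\gamma\zeta^TP\zeta$ decays exponentially when $\gamma$ is large. Its operator $\mathcal P$ differs from the identity by an operator with range in $\operatorname{span}(e_1,\dots,e_N,\psi)$. The same is true of $\mathcal P^{-1}$.

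The adjoint semigroup is described by

$$e_t=(\mathcal A+\lambda)e-Fe_x(\ell),\qquad e_x(0)=he(0),\quad e(\ell)=0.$$

These are observer error dynamics with $O_2=0$. By duality, $\langle e,\mathcal P^{-1}e\rangle$ decays along them at the same rate as $V$. The lower bound is Theorem 2. ∎

### B. Finite-Difference Models Need Only Rank One

Consider any tridiagonal model

$$\dot w_j=a_jw_{j-1}+b_jw_j+c_jw_{j+1},\qquad1\le j\le J,$$

with $c_j\ne0$, $w_0=0$ and $w_{J+1}=u$. We use high-gain backstepping; see [15] for backstepping on such models. Put

$$z_1=w_1,\qquad z_{j+1}=w_{j+1}+k_jz_j,\qquad u=-k_Jz_J.$$

Then $\dot z_j$ equals $c_j(z_{j+1}-k_jz_j)$ plus a linear form in $z_1,\dots,z_j$ whose coefficients involve only the gains $k_1,\dots,k_{j-1}$. Choosing $c_jk_j$ large, one index at a time, makes the symmetric part of the closed-loop matrix negative definite.

Thus $V=\sum_jz_j^2$ is a strict Lyapunov function. It depends on $w_1,\dots,w_j$ only through $\sum_{i\le j}z_i^2$ and $z_j$, so its rank is at most one at every cut. The least rank for the PDE is therefore not the limit of the least ranks for its discretizations.

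### C. Stability Analysis Without a Controller

A stable scalar equation with separated boundary conditions needs no kernel, because its normal form is self-adjoint. With two components, the necessary rank is already unbounded.

**Theorem 4.** For every $\lambda>0$, there are a real polynomial $\tilde c$ and a real number $\beta$ such that

$$\begin{gathered}w_t=w_{xx}+\lambda w,\qquad v_t=v_{xx}+(\lambda+\tilde c(x))v,\\ w_x(0)=v(0)=0,\qquad w(1)=v(1),\qquad\tfrac12w_x(1)=v_x(1)+\beta v(1)\end{gathered} \tag{9}$$

is exponentially stable on $L_2(0,1)^2$ and has a bounded coercive quadratic Lyapunov function. Every $\kappa$-certificate for its solutions satisfies (8), with an absolute constant $C$. In particular, a bounded coercive quadratic Lyapunov function with a matrix multiplier and a semi-separable kernel must have rank at least $\sqrt\lambda/C-1$.

We use the following inverse spectral theorem [14, Chs. 3–6]. Let $\eta_1<\eta_2<\cdots$ be real numbers such that $\eta_i-i^2\pi^2$ is a constant plus an $\ell^2$ sequence. Let $n_i>0$ satisfy $\sum_i i^2(\log n_i)^2<\infty$. Then there is a real $\tilde c\in L_2(0,1)$ for which the solution of

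$$v''+\tilde cv=\mu v,\qquad v(0)=0,\quad v'(0)=1,$$

denoted $v_\mu$, has these properties: the zeros of $v_\mu(1)$ are exactly $\mu=-\eta_i$, and $v'_{-\eta_i}(1)=(-1)^in_i$.

*Proof of Theorem 4.* Solutions of (9) are trajectories in the sense of (4), with $U=0$, $h=0$ and $\ell=1$. The rank bounds therefore follow from Theorem 2. It remains to construct the system. In this proof, implied constants may depend on $\lambda$.

*Well-posedness.* Choose a smooth invertible matrix function $G(x)$, constant near the endpoints, with

$$G(0)=I,\qquad G(1)=\begin{bmatrix}1/2&-1\\1&-1\end{bmatrix}.$$

This is possible because $\det G(1)>0$. The variable $\xi=G(w,v)^T$ satisfies a system with principal part $\xi_{xx}$ and boundary conditions

$$\xi_1'(0)=0,\qquad\xi_1'(1)=-2\beta\xi_1(1),\qquad\xi_2(0)=\xi_2(1)=0.$$

For $\tilde c\in L_2$, the corresponding form on $H^1\times H_0^1$ is closed and sectorial. Hence (9) generates an analytic semigroup $T(t)$ whose generator has compact resolvent. For fixed $\beta$, the spectrum lies in a fixed left-opening sector as $\tilde c$ ranges over a bounded subset of $L_2$.

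With $k=\sqrt\mu$, the eigenvalues are the numbers $\lambda+\mu$ for which

$$\chi_\beta(\mu):=\cosh k\,\big(v_\mu'(1)+\beta v_\mu(1)\big)-\tfrac12k\sinh k\;v_\mu(1)$$

vanishes. We will arrange that $\chi_\beta$ equals

$$\Delta(\mu)=\tfrac14\big(3+\cosh(2\sqrt{\mu+\lambda})\big).$$

This function is positive on $\mathbb R$. Its zeros satisfy $2\sqrt{\mu+\lambda}=\operatorname{arccosh}3+(2j+1)\pi\mathrm i$ with $j\in\mathbb Z$. Since $\operatorname{arccosh}3<\pi$, they all have $\operatorname{Re}(\mu+\lambda)<0$.

*Spectral data.* For $j\ge1$, let $\sigma_j=(j-\frac12)\pi$. Then $4\Delta(-\sigma_j^2)=2+\varepsilon_j>0$, with $\varepsilon_j=O(j^{-2})$. Define

$$\Theta(\mu)=\cosh k\sum_{j\ge1}\frac{2+\varepsilon_j}{\mu+\sigma_j^2}.$$

This is an entire function of order at most $1/2$. Evaluating it at the zeros of $\cosh k$ gives

$$-\tfrac12k\sinh k\;\Theta(\mu)=\Delta(\mu)\qquad\text{at }\mu=-\sigma_j^2. \tag{10}$$

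The residues of the sum are positive. Hence the zeros of $\Theta$ are simple and have the form $-\theta_i^2$, with exactly one $\theta_i$ in each interval $(\sigma_i,\sigma_{i+1})$.

For $\mu=-\theta^2$ and $|\theta-i\pi|\le\pi/4$, the sum equals

$$\frac{\tan\theta}{\theta}-\frac1{\theta^2}\sum_j\varepsilon_j+\frac1{\theta^2}\sum_j\frac{\varepsilon_j\sigma_j^2}{\sigma_j^2-\theta^2},$$

and the last series is $O(i^{-1}\log i)$. Consequently, as $i\to\infty$,

$$\theta_i^2=i^2\pi^2+2\sum_j\varepsilon_j+O(i^{-1}\log i).$$

The numbers $n_i=(-1)^i\Delta(-\theta_i^2)/\cos\theta_i$ are positive and equal $1+O(i^{-2})$. The inverse spectral theorem, with $\eta_i=\theta_i^2$, now supplies $\tilde c\in L_2$.

*Identification of $\chi_\beta$.* The functions $v_\mu(1)$ and $\Theta$ have order at most $1/2$ and the same simple zeros. Both are asymptotic to $\sinh k/k$ as $\mu\to+\infty$. By Hadamard's theorem they coincide.

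By (10) and the choice of $n_i$, the difference $\Delta-\chi_0$ vanishes at every zero of $\cosh k\;v_\mu(1)$. These zeros are simple, so

$$\frac{\Delta-\chi_0}{\cosh k\;v_\mu(1)}$$

is entire. The estimates of [14, Ch. 1] show that both $\Delta$ and $\chi_0$ equal

$$\tfrac14(3+\cosh2k)+O(e^{2\operatorname{Re}k}/|k|).$$

On the circles $|k|=(i+\frac14)\pi$ with $i$ large, the denominator has modulus at least a fixed multiple of $e^{2\operatorname{Re}k}/|k|$. By the maximum principle and Liouville's theorem, the quotient is a real constant $\beta$. Thus $\chi_\beta=\Delta$, and (9) is exponentially stable.

*Polynomial coefficient.* Approximate $\tilde c$ in $L_2$ by real polynomials, keeping $\beta$ fixed. The characteristic functions converge locally uniformly. Any eigenvalues in the closed right half-plane are confined to a fixed compact set, on which the limit has no zeros. Hence a sufficiently close polynomial also gives exponential stability.

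Finally, the form estimate bounds $\frac{d}{dt}\|\xi\|^2$ by a multiple of $\|\xi\|^2$. Therefore

$$\|G\mathbf w\|^2+\gamma\int_0^\infty\|T(t)\mathbf w\|^2dt$$

is a bounded coercive Lyapunov function for large $\gamma$. ∎

## VIII. CONCLUSIONS

For boundary control and estimation of (3), a coercive quadratic Lyapunov function needs semi-separable rank of order $\sqrt\lambda$, and rank of that order suffices. No choice of basis or controller avoids this cost. Convex non-quadratic densities do not avoid it either, and in the control problem neither does any fixed number of spatial derivatives. Kernels of unbounded rank are also needed for stability analysis of systems with two components.

The lower bound does not cover explicitly time-dependent Lyapunov functions. It gives no information on functions whose sublevel sets all miss convexity by a factor of $e^{\sqrt\lambda/C}$ or more. We have not determined the best constant in (8).

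## APPENDIX

*Proof of Lemma 2.* Scale $D$ to the unit disc. The Poisson–Jensen formula [16] gives

$$-\log|g|=H+\sum_\omega G(\cdot,\omega),\qquad G(z,\omega)=\log\left|\frac{1-\bar\omega z}{z-\omega}\right|,$$

where $H\ge0$ is harmonic and $\omega$ runs over the zeros of $g$ in the open disc. Since $G(\nu,\omega)\ge(1-|\omega|)/C$, evaluation at $\nu$ yields

$$H(\nu)\le B,\qquad\sum_\omega(1-|\omega|)\le CB.$$

This bounds the number of zeros in $\frac12D$. Harnack's inequality gives $H\le CB$ on $\frac34D$.

The mean of $G(\cdot,\omega)$ on the circle or on the segment is at most $C(1-|\omega|)$. For $|\omega|\ge7/8$ this bound holds pointwise. For the other $\omega$ it follows from integrability of the logarithm. Summing over $\omega$ completes the proof. ∎

*Proof of Lemma 3.* Since $s\le\ell$, taking $C_1$ large makes both $\sqrt\tau$ and $s\sqrt\tau$ large.

The interval $[\sqrt\tau,2\sqrt\tau]$ contains $J\ge s\sqrt\tau/\pi-2$ consecutive intervals $(i\pi/s,(i+1)\pi/s)$. By (5), each contains a point $\sigma_i$ such that $\varphi_\mu(s)=0$ at $\mu=\eta_i:=-\sigma_i^2$. The values $\varphi_{\eta_i}'(s)$ alternate in sign and have modulus at least $\sqrt\tau/2$. Also $|\varphi_{\eta_i}|\le2$ on $[0,s]$.

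(a) We have $L(\eta_i)=q(\eta_i)\varphi_{\eta_i}'(s)$. If $q=0$, every $\eta_i$ is a zero of $L$. Otherwise, at most $2n$ of the $J-1$ closed intervals between consecutive $\eta_i$ contain a zero of $q$. On each of the others, $L$ changes sign.

(b) The bound on $\varphi_\mu(s)$ follows from (5). So does $|m|\le C\sqrt\tau$ on $D_\tau$, where $m(\mu)=\varphi_\mu'(s)/\varphi_\mu(s)$. We must rule out excessive cancellation in $f=p+qm$. We use the positivity argument familiar from Padé approximation of Markov functions.

Let $\eta$ run over all zeros of $\mu\mapsto\varphi_\mu(s)$. They are real, and the $\varphi_\eta$ form an orthogonal basis of $L_2(0,s)$. Green's formula and Parseval's identity give

$$m(\mu)=m(\tau)+\sum_\eta\rho_\eta\left(\frac1{\tau-\eta}-\frac1{\mu-\eta}\right),\qquad\rho_\eta=\frac{\varphi_\eta'(s)^2}{\int_0^s\varphi_\eta^2},$$

with uniform convergence on $D_\tau$. The polynomials $qp$ and $q^2$ have degree at most $2n$. Hence the coefficient of $(\mu-\tau)^{2n+1}$ in the Taylor series of $qf$ is

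$$\Lambda=\sum_\eta\frac{\rho_\eta\,q(\eta)^2}{(\tau-\eta)^{2n+2}}.$$

All terms are nonnegative. For the points $\eta_i$, we have $\rho_{\eta_i}\ge\tau/(16s)$ and $\tau-\eta_i\le5\tau$.

Put $Q=\max_{|\mu|\le4\tau}|q|$ and $d=\lfloor J/(n+1)\rfloor$. For large $C_1$, we have $d\ge2$ and $d\ge s\sqrt\tau/(Cn)$. The $J$ indices contain $d$ disjoint arithmetic progressions, each with step $d$ and length $n+1$.

Within a progression, two points $\eta_i$ which are $j$ places apart differ by at least $j\tau/(Cn)$. Lagrange interpolation therefore bounds $Q$ by $(Cn)^n/n!\le e^{Cn}$ times the maximum of $|q(\eta_i)|$ on that progression. Keeping one term of $\Lambda$ from each progression gives

$$\Lambda\ge d\,\frac{\tau}{16s}\,\frac{e^{-Cn}Q^2}{(5\tau)^{2n+2}}\ge e^{-Cn}\,\frac{\sqrt\tau\,Q^2}{\tau^{2n+1}}.$$

Let $F_0=\max_{\frac12D_\tau}|f|$. Cauchy's estimate gives $\Lambda\le QF_0(10/\tau)^{2n+1}$. Thus $\sqrt\tau\,Q\le e^{Cn}F_0$, and $|qm|\le e^{Cn}F_0$ on $D_\tau$.

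It follows that $|p|\le e^{Cn}F_0$ on $\frac12D_\tau$. Doubling the radius increases the maximum of a polynomial of degree $n$ by a factor of at most $2^n$. Hence $|f|\le e^{Cn}F_0$ on $D_\tau$. ∎

*Proof of Lemma 4.* Choose $z$ supported in $[0,s]$ with $\|z\|_*=1$ and $|\hat z(\tau)|\ge\frac34\Phi_s^-(\tau)$. Set $E_{s,\tau}=\hat z$. The upper bound holds by definition.

Fix $\mu\in D_\tau^+$. Let $z_1$ be supported in $[0,s]$ with $\hat z_1(\mu)=1$, and put

$$\zeta=z-\hat z(\mu)z_1,\qquad B=|\hat z(\mu)|\,\|z_1\|_*.$$

Then $\hat\zeta(\mu)=0$. By (6), there is $y\in\mathcal D$, supported in $[0,s]$, with $(\mathcal A-\mu)y=\zeta$ and $\hat\zeta(\tau)=(\tau-\mu)\hat y(\tau)$. Using (N2),

$$\frac34-B\le\frac{|\hat\zeta(\tau)|}{\Phi_s^-(\tau)}\le\frac{|\tau-\mu|}{\operatorname{Re}\mu+\lambda}\,\|\zeta\|_*\le\frac{1+B}4.$$

Hence $B\ge2/5$. The infimum of $\|z_1\|_*$ is $1/\Phi_s^-(\mu)$, so $|\hat z(\mu)|\ge\frac25\Phi_s^-(\mu)$. ∎
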